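\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand\fro[1]{\| #1 \|_{\rm F}}
\newcommand\op[1]{\| #1 \|}
\newcommand\nuc[1]{\| #1 \|_{*}}
\def\calT{{\mathcal T}}\def\calY{{\mathcal Y}}\def\calE{{\mathcal E}}
\def\calP{{\mathcal P}}\def\calD{{\mathcal D}}\def\calL{{\mathcal L}}
\def\calS{{\mathcal S}}\def\calR{{\mathcal R}}
\def\CC{{\mathbb C}}\def\RR{{\mathbb R}}\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}\def\MM{{\mathbb M}}\def\WW{{\mathbb W}}
\def\T{{\boldsymbol T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
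\DeclareMathOperator{\re}{Re}
\def\name{\textsf{FLoST}}

\title{Completing Fourier Low-rank and Sparse Tensors\\ from a Rotating Receiver Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier Low-rank and Sparse Tensor (\name) model describes total electron content (TEC) videos in a frame that faces the sun. Its theory assumes independently sampled entries. Ground receivers, however, are fixed to the Earth, so the observed set is deterministic and its ocean-sized gaps sweep across the map once a day. We give an exact theory for this pattern. When the total rank of each group of aliased frequencies is at most the number of columns, a Hall-type condition on the receiver positions is necessary and sufficient for recovery of a generic low-rank part, and a closed-form estimator succeeds whenever the completion is unique. With $M$ latitudes and $Q$ aliased slices of rank $r$, the least possible number of receivers is $M+(Q-1)r$, whereas interpolation in time needs $MQ$. At the dimensions of the original \name\ study this is $346$ against $6154$. For larger ranks we give an exact criterion for networks with a contiguous core. Under noise we prove an error bound that needs no lower bound on the singular values, and for random singular vectors it has the optimal order with only two receivers per latitude. Without noise, we also separate a sparse part that occupies an unknown region of constant relative size. Nuclear norm minimization provably fails on some networks where our estimator is exact.
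\end{abstract}

\section{Introduction}
Global maps of total electron content (TEC) are assembled from ground receivers, and most of each map has to be imputed. Li, Shang and Chen \cite{flost} proposed the Fourier Low-rank and Sparse Tensor (\name) model for this task. After a Fourier transform in time, the low-frequency slices have low rank and the other slices are sparse. They gave a closed-form estimator and bounded its error under independent sampling. They named structured missingness, caused by coverage gaps and outages, as the limitation of their theory and left it open.

Their experiment shows which structure matters. To make the video nearly stationary, they rotate each map so that local noon stays at the center. In that frame a receiver travels along its latitude once a day, and so do the oceans. The observed set is then a deterministic function of the receiver positions. It is also small: Li and Ng \cite{ling} report about $16\%$ coverage for one day of raw data, clustered over land. We ask which receiver networks determine the video, and how accurately it can be computed.

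Published guarantees do not answer this question. The bounds in \cite{flost,ling,zhangaeron,su} rely on random sampling. The deterministic tubal-rank theorem of Shu et al.\ \cite{shu} requires each horizontal and lateral slice to be observed in a fraction above $1-1/(2\mu r(r_s+1))$, where $\mu$ is the incoherence, $r$ the tubal rank and $r_s$ the sum of the slice ranks. Algebraic completion from fibers or crosses is available for the CP, Tensor-Train and Tucker formats \cite{sorensen,sofi,cross}, which do not use a known temporal spectrum. Tensor dynamical sampling \cite{chung} takes the evolution operator as given. Sampling theory for moving sensors \cite{salby} uses the spectrum but not the ranks.

We show that rotation folds the observations into a few fully observed matrices, in which each Fourier slice appears through a known isometry. This has four consequences.
\begin{itemize}
\item We characterize the networks that determine a generic tensor, and one closed-form estimator works for all of them (Theorems \ref{thm:exact} and \ref{thm:hall}). This holds when the total rank of aliased frequencies is at most the number of columns. A single meridian and $(Q-1)r$ further receivers can suffice, and fewer never do.
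\item For arbitrary ranks we give an exact criterion for networks with a contiguous core (Theorem \ref{thm:all}). For the full tubal-rank model of \cite{flost}, the resulting number of receivers is within $1\%$ of the parameter count.
\item Under noise we obtain a bound of the same form as \cite[Theorem 1]{flost}, with no randomness in the mask or the tensor (Theorem \ref{thm:noise}). For random singular vectors its constants are polynomial in the land fraction, while linear methods amplify noise exponentially in the bandwidth. In the same model a sparse part can be removed from noiseless data (Theorem \ref{thm:typical}).
\item Minimizing the sum of nuclear norms does not reach the same threshold (Proposition \ref{prop:convex}).
\end{itemize}

Several ideas come from signal processing. Identifying a vector by requiring a known transform of it to lie in the signal subspace is the subspace method of blind channel estimation \cite{moulines,liuxu,loubaton}, which is the closest precursor of Theorem \ref{thm:exact}. Blocking a target in order to learn the interference is the principle of the sidelobe canceller \cite{griffiths}. Stacking shifted copies of the data goes back to \cite{hokalman}. Other tools are credited where they are used.

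\section{Methodology}
In this section we describe the sampling pattern, reduce it to a matrix problem and define the estimator.

\subsection{Notations}
Times and frequencies are indexed by $\ZZ_T$, and $\omega=e^{2\pi\mathrm i/T}$. The Fourier slices of $\calT\in\RR^{M\times N\times T}$ are
\[
\T_l=T^{-1/2}\sum_{t}\omega^{-lt}\,\calT(:,:,t).
\]
Thus $\T_{-l}=\overline{\T_l}$ and $\fro{\calT}^2=\sum_l\fro{\T_l}^2$. We write $\op{\cdot}$ for the Euclidean and spectral norms, $\nuc{\cdot}$ for the nuclear norm and $\col$ for the column space. The matrix $[B_l]_l$ is the horizontal concatenation of the $B_l$. The operator $\calD_\eta$ replaces each singular value $x$ of a matrix by $(x-\eta)_+$. The letters $c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change from line to line.

\subsection{\name\ and Receiver Networks}
Fix $\Lambda=-\Lambda\subset\ZZ_T$ and integers $1\le r_l=r_{-l}\le M\wedge N$ for $l\in\Lambda$. Put $r(J)=\sum_{l\in J}r_l$. Let $\MM$ be the set of real tensors with $\rank\T_l\le r_l$ on $\Lambda$ and $\T_l=0$ elsewhere. A \name\ tensor is the sum of a member of $\MM$, with $\Lambda=\{|l|<K\}$, and a tensor with few nonzero Fourier entries, all outside $\Lambda$. The choice $\Lambda=\ZZ_T$ gives the tubal-rank model.

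Members of $\MM$ have the form $\T_l=G_lH_l^*$ with $G_l\in\CC^{M\times r_l}$, $H_l\in\CC^{N\times r_l}$, $G_{-l}=\overline{G_l}$ and $H_{-l}=\overline{H_l}$. A property holds \emph{generically} if it holds for Lebesgue-almost all such factors.

\begin{definition}
Let $T=DP$, with $D$ days of $P$ frames each. Fix integers $\beta_1,\dots,\beta_N$. A \emph{network} is a family of nonempty sets $A_1,\dots,A_M\subset\{0,\dots,P-1\}$. Its mask is
\[
\Omega=\{(i,j,t):\ (t-\beta_j)\bmod P\in A_i\}.
\]
The network \emph{determines} $\calT_0\in\MM$ if no other member of $\MM$ agrees with $\calT_0$ on $\Omega$.
\end{definition}
Here $A_i$ lists the longitudes of the receivers at latitude $i$, and $\beta_j$ is the local time of column $j$, both measured in frames. Put $m_i=|A_i|$, $m=\sum_im_i$ and $n=|\Omega|=mND$. An \emph{arc} is a set of consecutive residues modulo $P$. A latitude without receivers could never be recovered, which is why $A_i\ne\emptyset$.

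\begin{remark}[Connections with block missingness]
For $D=1$ and $\beta_j=0$, row $i$ is observed at an arbitrary set of times $A_i$. So the definition also covers outages of whole rows or whole frames, of any duration.
\end{remark}

\subsection{Tensor Completion from a Network}
We observe $\calY=\calT_0+\calE$ on $\Omega$. The \emph{classes} of frequencies are $\Lambda_\rho=\{l\in\Lambda: l\equiv\rho \bmod D\}$ for $\rho\in\ZZ_D$. Put
\[
Q=\max_\rho|\Lambda_\rho|,\qquad R=\max_\rho r(\Lambda_\rho).
\]
For \name\ we have $Q\approx 2K/D$, so $Q$ and $R$ do not grow with the number of days if the physical bandwidth is fixed. Define matrices with one row for each receiver $(i,a)$, $a\in A_i$, by
\begin{equation}\label{eq:fold}
[Y_\rho]_{(i,a),j}=\frac{\sqrt T}{D\sqrt{m_i}}\sum_{k=0}^{D-1}\omega^{-\rho kP}\,\calY_{i,j,\,a+\beta_j+kP},
\qquad
[S_l]_{(i,a),i'}=\frac{\omega^{la}}{\sqrt{m_i}}\,1_{\{i=i'\}}.
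\end{equation}
The matrices $Y_\rho\in\CC^{m\times N}$ determine the data, and $S_l^*S_l=I_M$. Let $\T_l$ be the slices of $\calT_0\in\MM$ and put $X_l=\T_l\diag(\omega^{l\beta_j})_j$. The sum $\sum_k\omega^{(l-\rho)kP}$ equals $D$ if $l\equiv\rho \bmod D$ and vanishes otherwise. Fourier inversion therefore gives
\begin{equation}\label{eq:model}
Y_\rho=\sum_{l\in\Lambda_\rho}S_lX_l+E_\rho,
\end{equation}
where $E_\rho$ is \eqref{eq:fold} applied to $\calE$. Only frequencies in the same class are mixed.

We usually fix a class and drop $\rho$. Choose compact SVDs $X_l=U_l\Sigma_lV_l^*$ with $U_{-l}=\overline{U_l}$ and $V_{-l}=\overline{V_l}$. Within the class put
\[
\Phi=[S_lU_l]_l,\qquad V=[V_l]_l,\qquad \Psi=\diag(\Sigma_l)V^*,
\]
so that $Y=\Phi\Psi+E$. We write $\Psi_l=\Sigma_lV_l^*$. The subscript $(l)$, as in $\Phi_{(l)}$, means that block $l$ is omitted.

\subsection{Explicit Solution and Efficient Computations}
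Up to the column phases, $S_l^*Y$ is the inverse-probability-weighted slice of \cite{flost}, with weight $P/m_i$ at latitude $i$. On a network it contains leakage from the other frequencies, which can be as large as $X_l$. The residual
\[
Y_l^\perp=(I-S_lS_l^*)Y
\]
contains those other frequencies but not $X_l$, so its row space locates the leakage. Let $\Pi_l$ be the orthogonal projection of $\CC^N$ onto the span of the eigenvectors of $(Y_l^\perp)^*Y_l^\perp$ with eigenvalue at most $\lambda^2$. We set
\begin{equation}\label{eq:B}
B_l=\calD_\eta(S_l^*Y\,\Pi_l).
\end{equation}
The projection removes the leakage, and it also removes part of $X_l$. One regression restores that part:
\begin{equation}\label{eq:Z}
\hat Z\in\arg\min_{\op{Z}\le b}\ \Big\|Y-\sum_{l\in\Lambda_\rho}S_lB_lZ_l\Big\|_{\rm F},\qquad \hat X_l=B_l\hat Z_l .
\end{equation}
Here $Z$ is the vertical stack of the $N\times N$ blocks $Z_l$.

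\begin{algorithm}
\caption{Estimation of $\calT_0$ from a Receiver Network}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\calP_\Omega(\calY)$, $\Lambda$, thresholds $\lambda,\eta\ge0$, radius $b\in(0,\infty]$
\For{each class \textbf{in parallel}}
\State Form $Y$ by \eqref{eq:fold}
\State Compute $B_l$ by \eqref{eq:B} for each $l$ in the class
\State Compute the $\hat X_l$ by \eqref{eq:Z}
\EndFor
\State \textbf{Output:} the real part $\hat\calT$ of the tensor with slices $\hat X_l\diag(\omega^{-l\beta_j})_j$ on $\Lambda$ and $0$ elsewhere
\end{algorithmic}
\end{algorithm}

The ranks are not an input. The \emph{closed-form version} takes $\lambda=\eta=0$ and $b=\infty$. It consists of FFTs, SVDs of matrices of size at most $m\times N$, and one ordinary least squares problem per class. For finite $b$, \eqref{eq:Z} is a convex problem.

\section{Theoretical Guarantee}
All results of this section are proved in Appendix \ref{sec:proofs}.

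\subsection{Exact Recovery}
Let $\calE=0$. We use two conditions.
\begin{itemize}
\item[(C1)] In each class, $V$ has full column rank.
\item[(C2)] For each $l\in\Lambda$, the matrix $[\Phi_{(l)},\,S_l]$ has full column rank.
\end{itemize}
Condition (C1) does not involve the receiver positions, and it holds generically if $R\le N$.

\begin{theorem}\label{thm:exact}
Let $\calT_0\in\MM$ have slice ranks exactly $r_l$ and satisfy {\rm(C1)}. If {\rm(C2)} holds, the network determines $\calT_0$ and the closed-form version of Algorithm \ref{alg:main} returns it. If {\rm(C2)} fails, a nonconstant curve in $\MM$ through $\calT_0$ has the same entries on $\Omega$.
\end{theorem}

Under (C1), therefore, every tensor that is determined can be computed by linear algebra. The main theorem expresses this in terms of the receiver positions alone. Write $F[A,J]=(\omega^{la})_{a\in A,\,l\in J}$.

\begin{theorem}\label{thm:hall}
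Let $R\le N$. Suppose that
\begin{equation}\label{eq:hall}
\sum_{i=1}^M\big(\rank F[A_i,J]-1\big)\ \ge\ r(J)-\min_{l\in J}r_l
\quad\text{for every nonempty subset $J$ of a class.}
\end{equation}
Then the network determines a generic $\calT_0\in\MM$, and the closed-form version of Algorithm \ref{alg:main} returns it. If \eqref{eq:hall} fails, a generic $\calT_0$ has infinitely many completions in $\MM$.
\end{theorem}

\begin{corollary}\label{cor:count}
Let all $r_l=r$ and $Qr\le N$. Every network that determines a generic tensor satisfies
\begin{equation}\label{eq:count}
\sum_{i=1}^M(m_i\wedge Q)\ \ge\ M+(Q-1)r .
\end{equation}
If every $A_i$ is an arc, or if $P$ is prime, then \eqref{eq:count} is also sufficient.
\end{corollary}

Interpolating each tube separately needs $Q$ receivers at every latitude. Low rank replaces the product $MQ$ by a sum. If $Qr=N$ and all classes have $Q$ elements, a smallest network observes exactly $\sum_lr(M+N-r)$ entries, which is the dimension of $\MM$.

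For $R>N$, condition (C1) cannot hold, but adjacent receivers can serve as extra columns. Let $h=\lceil R/N\rceil$, and define the \emph{core} of the network by
\[
A_i^\circ=\{a:\ a,a+1,\dots,a+h-1\in A_i \bmod P\},\qquad I^\circ=\{i:A_i^\circ\ne\emptyset\}.
\]

\begin{theorem}\label{thm:all}
Let the ranks be arbitrary. Suppose that $|I^\circ|\ge\max_lr_l$ and that the core $(A_i^\circ)_{i\in I^\circ}$ satisfies \eqref{eq:hall}. Then the network determines a generic $\calT_0\in\MM$ if and only if
\begin{equation}\label{eq:row}
r(J)\le N\rank F[A_i,J]\quad\text{for every $i$ and every subset $J$ of a class.}
\end{equation}
In that case $\calT_0$ is computed by one run of the closed-form algorithm, followed by linear least squares at each latitude.
\end{theorem}
For equal ranks, arcs with all $m_i\ge h$ and $\sum_i\big((m_i-h+1)\wedge Q\big)\ge M+(Q-1)r$ satisfy all these conditions.

\subsection{Noise and Sparse Disturbances}
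No bound like \cite[Theorem 1]{flost} holds uniformly over bounded \name\ tensors. Suppose that no receiver lies within $\epsilon P$ of longitude $0$, and let
\[
\calT_{ijt}=\cos^{2k}\big(\pi(t-\beta_j)/P\big),\qquad kD<K .
\]
The slices of this tensor have rank at most one, and its mean square is at least $ck^{-1/2}$. Its observed entries are at most $e^{-\pi^2\epsilon^2k}$. In particular, every linear method that is exact on $\MM$ amplifies some perturbations by a factor exponential in $k$.

A useful bound must therefore depend on the tensor. We use quantitative forms of (C1) and (C2). Let $\kappa\ge1$ and $0<\alpha\le1$ be such that, in each class, all singular values of $\Phi$ and $V$ lie in $[\kappa^{-1},\kappa]$, both matrices are injective, and
\begin{equation}\label{eq:alpha}
\op{(I-S_lS_l^*)\Phi_{(l)}g}\ge\alpha\,\op{\Phi_{(l)}g}\quad\text{for all $l$ and $g$.}
\end{equation}
Such numbers exist exactly when (C1) and (C2) hold. They do not depend on the singular values of the slices. Put $p=\min_im_i/P$ and $d=M+N+\log T$.

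\begin{theorem}\label{thm:noise}
Let $\calT_0\in\MM$ have parameters $\kappa,\alpha$. Let the $\calE_{ijt}$ be i.i.d.\ centered sub-Gaussian with proxy variance $\sigma^2>0$. Choose
\[
\lambda\ge C_1\kappa\sigma\sqrt{(m+d)/p},\qquad b\ge2\kappa^2,
\]
and assume one of the following:
\begin{itemize}
\item[\rm(i)] $\eta\ge2\lambda/\alpha$;
\item[\rm(ii)] $\eta\ge C_2\alpha^{-1}\sigma\sqrt{d/p}$, and all nonzero singular values of the slices are at least $2\kappa^2\lambda/\alpha$.
\end{itemize}
Then with probability at least $1-e^{-d}$,
\[
\fro{\hat\calT-\calT_0}^2\le C\kappa^2b^2\,\eta^2\sum_{l\in\Lambda}r_l .
\]
In case {\rm(i)}, the same bound holds deterministically for any $\lambda>0$ and any perturbation with $\max_\rho\op{E_\rho}\le\lambda/(2\kappa)$.
\end{theorem}

The last sentence covers slices that are only approximately of low rank. Unlike the bound in \cite{flost}, this one has no term involving the size of the entries, so it vanishes with the noise.

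We now evaluate $\kappa$ and $\alpha$ in the \emph{random orthogonal model} \cite{candesrecht}. In this model the left and right singular frames of the slices are Haar distributed and independent, apart from conjugate symmetry. They are real when $l=-l$. The $r_l$ positive singular values of each slice are arbitrary. Define
\[
v_i(k)=1-\Big|\frac1{m_i}\sum_{a\in A_i}\omega^{ka}\Big|^2 .
\]
A network has \emph{aperture} $\delta\in(0,1]$ if, for any two distinct frequencies $k,l$ in one class, $v_i(k-l)\ge\delta$ for at least $M/4$ latitudes. Two examples are verified in Appendix \ref{pf:typical}.
\begin{itemize}
\item \emph{Arbitrary coastlines.} If $\Lambda=\{|l|<K\}$ and all $m_i\ge2Q$, the network has aperture $cp^2$, wherever the receivers are.
\item \emph{Two receivers per latitude.} If their separations are independent and uniform among the nonzero residues, the network has aperture $1/2$ with probability at least $1-Pe^{-M/72}$.
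\end{itemize}

\begin{theorem}\label{thm:typical}
Fix a network of aperture $\delta$. Let $R\le c(M\wedge N)$ and let $\calL\in\MM$ follow the random orthogonal model. With probability at least $1-CTe^{-c(M\wedge N)}$, the following hold.
\begin{itemize}
\item[\rm(a)] The tensor $\calL$ has parameters $\kappa=C$ and $\alpha=c\sqrt\delta$.
\item[\rm(b)] Let $\calS$ vanish outside the tubes in an unknown region $I_1\times I_2$, with $|I_1|\le cM$ and $|I_2|\le cN$. Let its tubes there be $x_{ij}s_{ij}$, with arbitrary $s_{ij}\in\RR^T$. For almost all real amplitudes $(x_{ij})$, the tensor $\calL$ is recovered exactly from $\calP_\Omega(\calL+\calS)$ by rank computations, convex regressions and the closed-form algorithm.
\end{itemize}
In {\rm(b)}, a tube $(i,j)$ of $\calS$ is also recovered if it has at most $k$ frequencies in each residue class modulo $D$ and $A_i$ contains an arc of length $2k$.
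\end{theorem}

Combining Theorems \ref{thm:noise} and \ref{thm:typical}(a), with the smallest admissible $\lambda,\eta,b$, gives the following rate.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:typical}, let $\calT_0=\calL$, let all $m_i$ be equal, and let the noise be as in Theorem \ref{thm:noise} and independent of $\calL$. Suppose that $m=O(M+N)$, or that all nonzero singular values are at least $C\sigma\sqrt{(m+d)/(p\delta)}$. Then with probability at least $1-e^{-d}-CTe^{-c(M\wedge N)}$,
\[
\frac1{MNT}\fro{\hat\calT-\calT_0}^2\ \lesssim\ \frac{\sigma^2}{\delta}\cdot\frac{(M+N+\log T)\sum_lr_l}{n}.
\]
\end{corollary}
For two receivers per latitude and $\delta=1/2$, this holds at every noise level. It is the rate that \cite{flost} obtains for $s=0$ from $n$ independent entries, without the logarithmic factors and the dependence on the size of the entries.

\begin{remark}[Optimality]
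For constant $\delta$ and $M+\log T\lesssim N$, this order is optimal over tensors with bounded $\kappa$ and $1/\alpha$. The tensors whose slices have columns in $\col U_l$ form a real linear space $\WW$ of dimension $w=N\sum_lr_l$. This space is invariant under time shifts, so $\tr(\calP_\WW\calP_\Omega)=pw$. Under Gaussian noise its minimax squared error is that of least squares, namely $\sigma^2\tr\big((\calP_\WW\calP_\Omega|_\WW)^{-1}\big)\ge\sigma^2w/p$. This is $\sigma^2w/n$ per entry, and the minimax risk over balls in $\WW$ tends to that over $\WW$ as the radius grows. A ball of any radius around a large enough multiple of $\calT_0$ preserves $\alpha$ and at most doubles $\kappa$.
\end{remark}

Finally, the usual convex relaxation does not reach the threshold of Theorem \ref{thm:hall}.

\begin{proposition}\label{prop:convex}
Let $M\ge2$, $P\ge3$, $\{0,\pm D\}\subset\Lambda$, all $r_l=1$ and all $A_i=\{0,1\}$. Let $\calT_0$ follow the random orthogonal model. The probability that $\calT_0$ minimizes $\sum_l\nuc{\T_l}$ among real tensors with spectrum in $\Lambda$ that agree with it on $\Omega$ is at most $\pi^2M/P^2$. If $Q\le N\wedge(M+1)$, the closed-form algorithm returns $\calT_0$ almost surely.
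\end{proposition}

\section{Results for TEC Completion}
The TEC study in \cite{flost} has $M=181$, $N=361$, $P=288$, $D=6$ and $r=5$, with $K\in\{100,400,865\}$. Table \ref{tab:tec} evaluates our theorems at these dimensions, with longitudes and local times rounded to whole frames. The first row is Corollary \ref{cor:count}. In the other rows, the sufficient number is $hM+(Q-1)r$ from Theorem \ref{thm:all}, and the necessary number comes from $n\ge\dim\MM$.

\begin{table}[ht]
\centering
\caption{Receivers needed for exact recovery of a generic low-rank part.}\label{tab:tec}
\begin{tabular}{rrrrrrr}
\toprule
$K$&$Q$&$R$&$h$&Necessary&Sufficient&Tube by tube ($MQ$)\\
\midrule
100&34&170&1&346&346&6154\\
400&134&670&2&991&1027&24254\\
865&288&1440&4&2143&2159&52128\\
\bottomrule
\end{tabular}
\end{table}

For $K=100$, a smallest network observes $0.66\%$ of the entries and can be placed on two adjacent meridians. On two full adjacent meridians with $r=1$, Proposition \ref{prop:convex} bounds the success probability of the convex program by $0.022$. These numbers follow from the theorems and are not experiments. Such a narrow network has a small aperture, and Corollary \ref{cor:rate} favors spreading the receivers when there is noise.

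\section{Conclusion and Discussion}
We studied \name\ completion under the deterministic mask that fixed receivers produce in the sun-facing frame. For $R\le N$ we characterized the networks that determine a generic low-rank part, and showed that a closed-form estimator works on all of them. A regularized version has an error proportional to the noise, of optimal order for well-spread networks.

Some cases remain open. For $R>N$, our criterion needs a contiguous core. The separation of a sparse part in an unknown region is proved only without noise. For networks with $m\gg M+N$, the optimal rate needs a lower bound on the singular values. Finally, if individual receivers have irregular outages, our results apply only to a network mask contained in the observed set.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}
Assume (C2) and fix a class. Then $\Phi$ is injective and $\col\Phi\cap\col S_l=S_l\col U_l$. By (C1), the rows of $\Psi$ are independent. Hence $\col Y=\col\Phi$ has dimension $r(\Lambda_\rho)$.

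Suppose that $Y=\sum_lS_lX_l'$ with $\rank X_l'\le r_l$. The space $\sum_lS_l\col X_l'$ contains $\col Y$ and has dimension at most $r(\Lambda_\rho)$, so it equals $\col Y$. Therefore $S_l\col X_l'\subset\col\Phi\cap\col S_l$, which means $X_l'=U_l\Psi_l'$ for some $\Psi_l'$. Injectivity of $\Phi$ gives $\Psi'=\Psi$. So the network determines $\calT_0$.

For the algorithm, note that $Y_l^\perp=(I-S_lS_l^*)\Phi_{(l)}\Psi_{(l)}$ and that $(I-S_lS_l^*)\Phi_{(l)}$ is injective by (C2). Hence $\Pi_l$ projects onto $\ker V_{(l)}^*$, and $B_l=X_l\Pi_l$. By (C1), $V_l^*$ maps $\ker V_{(l)}^*$ onto $\CC^{r_l}$, so $\col B_l=\col U_l$. The minimum in \eqref{eq:Z} is therefore zero, and the previous paragraph gives $\hat X_l=X_l$.

Now suppose that (C2) fails. Consider the complex vector space of block matrices $\Gamma=(\Gamma_{kl})_{k,l\in\Lambda}$, with $\Gamma_{kl}\in\CC^{r_k\times r_l}$, that satisfy two conditions. First, $\Gamma_{kl}=0$ unless $k$ and $l$ are distinct and in the same class. Second, for each $l$ there is a matrix $\dot U_l$ with
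\[
\sum_kS_kU_k\Gamma_{kl}=S_l\dot U_l .
\]
Since $S_l$ is injective, $\dot U_l$ is unique, and the failure of (C2) makes this space nonzero. It is invariant under the antilinear involution $\Gamma_{kl}\mapsto\overline{\Gamma_{-k,-l}}$. So it contains a nonzero fixed point $\Gamma$, for which $\dot U_{-l}=\overline{\dot U_l}$. For small real $\epsilon$ define, in each class,
\[
\Psi^\epsilon=(I+\epsilon\Gamma)^{-1}\Psi,\qquad X_l^\epsilon=(U_l+\epsilon\dot U_l)\Psi_l^\epsilon .
\]
These matrices are conjugate symmetric and have rank at most $r_l$, so they define a curve in $\MM$. The data do not change, because $\sum_lS_lX_l^\epsilon=\Phi(I+\epsilon\Gamma)\Psi^\epsilon=Y$. The derivative of $X_k^\epsilon$ at $0$ is $\dot U_k\Psi_k-\sum_{l\ne k}U_k\Gamma_{kl}\Psi_l$. The rows of $\Psi$ are independent, so this is nonzero whenever some $\Gamma_{kl}\ne0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hall} and Corollary \ref{cor:count}}
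\begin{proof}
Generic factors have full rank, and they satisfy (C1) because $R\le N$. Condition (C2) at $l$ says that $(I-S_lS_l^*)[S_kG_k]_{k\ne l}$ is injective, where $k$ runs over the class of $l$. Let $f_{ik}=m_i^{-1/2}(\omega^{ka})_{a\in A_i}$, and let $f_{ik}^\perp$ be its component orthogonal to $f_{il}$. The matrix in question is the map
\[
(g_k)_{k\ne l}\longmapsto\Big(\sum_{k\ne l}(G_kg_k)_i\,f_{ik}^\perp\Big)_{i\le M}.
\]
For $J'\subset\Lambda_\rho\setminus\{l\}$, the vectors $f_{ik}^\perp$ with $k\in J'$ span a space of dimension $\rank F[A_i,J'\cup\{l\}]-1$. By Lemma \ref{lem:matroid}, the map is generically injective if
\[
r(J')\le\sum_i\big(\rank F[A_i,J'\cup\{l\}]-1\big)\quad\text{for all such }J',
\]
and it is never injective otherwise. Putting $J=J'\cup\{l\}$ and letting $l$ vary gives exactly \eqref{eq:hall}. Theorem \ref{thm:exact} now proves Theorem \ref{thm:hall}.

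For the corollary, we always have $\rank F[A_i,J]\le m_i\wedge|J|$. Taking $J$ to be a largest class shows that \eqref{eq:count} is necessary. For $l=\rho+qD$ we have $\omega^{la}=\omega^{\rho a}e^{2\pi\mathrm iqa/P}$. So up to row scaling, $F[A_i,J]$ is a submatrix of the $P$-point Fourier matrix. If $A_i$ is an arc, it is a Vandermonde matrix with distinct nodes, up to column scaling. If $P$ is prime, all minors of the Fourier matrix are nonzero by Chebotarev's theorem (see \cite{tao}). In both cases the rank is $m_i\wedge|J|$. Then \eqref{eq:hall} says that
\[
\varphi(k)=\sum_i(m_i\wedge k)-M-(k-1)r\ge0\quad\text{for }1\le k\le Q .
\]
The function $\varphi$ is concave and $\varphi(1)=0$, so this is equivalent to $\varphi(Q)\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
\begin{proof}
For a class and a set $A$ of longitudes, consider the linear map
\[
\calR_A:\ (g_l)_{l\in\Lambda_\rho}\longmapsto\Big(\sum_l\omega^{l(a+\beta_j)}(\overline{H_l}g_l)_j\Big)_{j\le N,\ a\in A}.
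\]
Apply Lemma \ref{lem:matroid} with $j$ in the role of $i$. It shows that $\calR_A$ is generically injective if $r(J)\le N\rank F[A,J]$ for all $J$, and is never injective otherwise.

Form a new tensor with rows $I^\circ$ and columns $(j,e)$, $0\le e<h$. Column $(j,e)$ is a copy of column $j$, and its local time is $\beta_j+e$. By the definition of the core, the entries of the new tensor on the mask of $(A_i^\circ)$ are observed entries of $\calT_0$. Its slices generically have rank $r_l$, since $|I^\circ|\ge r_l$.

For the new tensor, (C1) is the injectivity of $\calR_{\{0,\dots,h-1\}}$. This holds generically, because $r(J)\le N(h\wedge|J|)$. Condition (C2) depends only on the left factors, and it holds generically by \eqref{eq:hall} and the preceding proof. Theorem \ref{thm:exact} therefore determines and computes the rows $I^\circ$ of $\calT_0$.

These rows span the row space of each slice. So every completion in $\MM$ has slices $G_l'H_l^*$, where $H_l$ is known up to a change of basis. In each class, the data at latitude $i$ are $m_i^{-1/2}\calR_{A_i}$ applied to the $i$th rows of the $G_l'$. If \eqref{eq:row} holds, these linear systems have unique solutions.

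If \eqref{eq:row} fails at $i$, the direct sum over classes of the kernels of $\calR_{A_i}$ is nonzero. It is invariant under $g_l\mapsto\overline{g_{-l}}$, so it contains a nonzero fixed vector. Adding this vector to the $i$th rows of the $G_l$ gives a different completion in $\MM$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noise}}
\begin{proof}
Put $\tau=\sigma/\sqrt p$. Let $L_l=(I-S_lS_l^*)\Phi_{(l)}\Psi_{(l)}$ be the signal in $Y_l^\perp$, and let $O_l$ project onto $\col L_l$. Apply Lemma \ref{lem:noise} to the projections $I$, $S_lS_l^*$, $O_l$ and $I-S_lS_l^*-O_l$, for all classes and all $l$. These are at most $4T$ events, so they hold together with probability at least $1-e^{-d}$. For $C_1$ large enough they give
\begin{equation}\label{eq:event}
\op{E}\le\frac{\lambda}{2\kappa},\qquad \op{S_l^*E}\vee\op{O_lE}\le C\tau\sqrt d .
\end{equation}
Case (i) uses only the first inequality. Fix a class.

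\emph{Step 1: the projection removes the leakage.} By \eqref{eq:model} and \eqref{eq:alpha},
\begin{equation}\label{eq:leak}
\op{S_l^*Y\Pi_l-X_l\Pi_l}\le\op{\Phi_{(l)}\Psi_{(l)}\Pi_l}+\op{S_l^*E}\le\alpha^{-1}\op{L_l\Pi_l}+\op{S_l^*E}.
\end{equation}
We claim that the right side is at most $\eta$. In case (i), $\op{L_l\Pi_l}\le\op{Y_l^\perp\Pi_l}+\op E\le3\lambda/2$ and $\op{S_l^*E}\le\lambda/2$, which proves the claim.

In case (ii) we use the fact that the noise shifts a Gram matrix almost by a multiple of the identity, as in \cite{caizhang}. Let $k=\rank L_l$, which we may assume positive. The $k$th singular value of $L_l$ is at least $(\alpha/\kappa)(2\kappa^2\lambda/\alpha)\kappa^{-1}=2\lambda$. So exactly $k$ singular values of $Y_l^\perp$ exceed $\lambda$. Write
\[
Y_l^\perp=Y'+Y'',\qquad Y'=L_l+O_lE,\qquad Y''=(I-S_lS_l^*-O_l)E .
\]
The two terms have orthogonal column spaces. The matrix $Y'$ has rank $k$, and its nonzero singular values are at least $\lambda$. By Lemma \ref{lem:noise} there is a scalar $\nu$ with
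\[
(Y_l^\perp)^*Y_l^\perp-\nu I=Y'^*Y'+\Xi,\qquad\op\Xi\le\xi:=C\tau^2(\sqrt{md}+d).
\]
The projection $\Pi_l$ corresponds to the $N-k$ smallest eigenvalues of this matrix. They lie in $[-\xi,\xi]$ by Weyl's inequality. Hence $\op{Y'^*Y'\Pi_l}\le2\xi$, and $\op{Y'\Pi_l}\le2\xi/\lambda\le C\tau\sqrt d$. With \eqref{eq:event} we get $\op{L_l\Pi_l}\le C\tau\sqrt d$. This proves the claim for $C_2$ large enough.

By the claim and Weyl's inequality, $\rank B_l\le r_l$. Thus $\Delta_l=B_l-X_l\Pi_l$ has rank at most $2r_l$ and norm at most $2\eta$. With $\Delta=[S_l\Delta_l]_l$ and $\epsilon=b\eta\sqrt{r(\Lambda_\rho)}$, we obtain
\begin{equation}\label{eq:Delta}
b\fro\Delta\le\sqrt8\,\epsilon\le3\epsilon .
\end{equation}

\emph{Step 2: the projection keeps the signal.} Let $W_l$ be block $l$ of $V(V^*V)^{-1}$. Then $\op{W_l}\le\kappa$, $V_l^*W_l=I$ and $L_lW_l=0$. Therefore
\[
\lambda\op{(I-\Pi_l)W_l}\le\op{Y_l^\perp W_l}\le\kappa\op E\le\lambda/2 ,
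\]
and $\op{V_l^*\Pi_lW_l-I}\le1/2$. Define $Z_l^0=W_l(V_l^*\Pi_lW_l)^{-1}V_l^*$, with $Z_l^0=0$ if $X_l=0$. Then $X_l\Pi_lZ_l^0=X_l$. The stack $Z^0$ is a block diagonal matrix of norm at most $2\kappa$ times $V^*$. So $\op{Z^0}\le2\kappa^2\le b$, and $Z^0$ is feasible in \eqref{eq:Z}.

\emph{Step 3: the regression.} Put $B=[S_lB_l]_l$ and $\Theta=\hat Z-Z^0$, so that $\op\Theta\le2b$. Let
\[
x=\fro{B\Theta},\qquad y=\Big(\sum_l\fro{B_l\Theta_l}^2\Big)^{1/2}.
\]
The columns of $X_l\Pi_l\Theta_l$ lie in $\col U_l$, and $\sum_lS_lX_l\Pi_l\Theta_l=(B-\Delta)\Theta$. The lower bound on the singular values of $\Phi$ and \eqref{eq:Delta} give
\begin{equation}\label{eq:y}
y\le\kappa\fro{(B-\Delta)\Theta}+2b\fro\Delta\le\kappa(x+12\epsilon).
\end{equation}
Next, $Y-BZ^0=E-\Delta Z^0$. Optimality of $\hat Z$ gives $x^2\le2\re\langle E-\Delta Z^0,B\Theta\rangle$. Since $\op{S_l^*E}\le\eta$ and $\rank(B_l\Theta_l)\le r_l$,
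\[
|\langle E,B\Theta\rangle|\le\sum_l\op{S_l^*E}\,\nuc{B_l\Theta_l}\le\eta\sqrt{r(\Lambda_\rho)}\,y=\epsilon y/b .
\]
Using $\kappa\le b$, \eqref{eq:Delta} and \eqref{eq:y}, we find $x^2\le2\epsilon(x+12\epsilon)+6\epsilon x$. Hence $x\le11\epsilon$ and $y\le23\kappa\epsilon$. Finally $\hat X_l-X_l=B_l\Theta_l+\Delta_lZ_l^0$, so
\[
\Big(\sum_{l\in\Lambda_\rho}\fro{\hat X_l-X_l}^2\Big)^{1/2}\le y+3\epsilon\le26\kappa\epsilon .
\]
Square this and sum over the classes. Taking the real part of the output cannot increase the error.
\end{proof}

\subsection{Proof of Theorem \ref{thm:typical}}\label{pf:typical}
\begin{proof}
(a) Write $U_l=G_l(G_l^*G_l)^{-1/2}$, where the $G_l$ are standard Gaussian, real if $l=-l$ and circular complex otherwise, and $G_{-l}=\overline{G_l}$. In a class, the rows of $[G_l]_l$ are independent, and the entries of a row are orthonormal in $L^2$. This remains true if the class contains both $l$ and $-l$, because $\EE z^2=0$ for a circular Gaussian $z$.

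Let $g=(g_k)$ be a unit vector. The block of $[S_kG_k]_kg$ at latitude $i$ is $\sum_k(G_kg_k)_if_{ik}$, with mean squared norm $1$. By Lemma \ref{lem:small}, the singular values of $[S_kG_k]_k$ lie in $[c\sqrt M,C\sqrt M]$. The same then holds for each $G_l$, since $S_l$ is an isometry. So the singular values of $\Phi$ lie in $[c,C]$. The frames $V_l$ differ from the right singular frames of the $\T_l$ by conjugate symmetric diagonal unitaries, so they have the same joint law. The same argument, with single rows as blocks, therefore applies to $V$.

For a unit vector $(g_k)_{k\ne l}$, the block of $(I-S_lS_l^*)[S_kG_k]_{k\ne l}\,g$ at latitude $i$ has mean squared norm
\[
\sum_{k\ne l}v_i(k-l)\op{g_k}^2\ge\delta w_i,\qquad w_i=\sum_{k\ne l}1_{\{v_i(k-l)\ge\delta\}}\op{g_k}^2 .
\]
The numbers $w_i\in[0,1]$ have average at least $1/4$, so at least $M/8$ of them are at least $1/8$. By Lemma \ref{lem:small} with $\theta=\delta/8$, the least singular value of this matrix is at least $c\sqrt{\delta M}$. Together with the upper bound $C\sqrt M$, this proves \eqref{eq:alpha} with $\alpha=c\sqrt\delta$. We have applied the lemma at most $3T$ times.

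(b) For $u\in\CC^m$, let $u_i$ be its block at latitude $i$. On the event above, Lemma \ref{lem:small} gives $\sum_i\op{u_i}\ge c\sqrt M\op u$ for all $u\in\col\Phi$. Also $\sum_{i\in I}\op{u_i}\le\sqrt{|I|}\op u$ for any set $I$. If the constant in the theorem is small enough, it follows that
\begin{equation}\label{eq:spread}
\sum_{i\in I}\op{u_i}<\sum_{i\notin I}\op{u_i}\qquad\text{for }0\ne u\in\col\Phi\text{ and }|I|\le|I_1|+1 .
\end{equation}
Here we used $1\le R\le cM$ to absorb the extra index. The analogous inequality holds for the entries of vectors in the row space of $\Psi$, with $I_2$ in place of $I_1$.

In each class the data have the form $Y=\Phi\Psi+\sum_{i,j}x_{ij}\,y_{ij}e_j^\top$, where $y_{ij}$ is supported on latitude $i$. Flag latitude $i$ if $\col Y$ contains a nonzero vector supported on it. Flag column $j$ if the row space of $Y$ contains $e_j^\top$. Equivalently, flag each latitude or column whose deletion lowers the rank.

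Every pair $(i,j)$ with $y_{ij}\ne0$ has $i$ or $j$ flagged. This is a maximal-rank argument in the style of \cite{flanders}. For almost all amplitudes, $\rank Y$ takes its largest value. If neither $i$ nor $j$ were flagged, then $y_{ij}$ would lie outside the column space and $e_j^\top$ outside the row space. Changing $x_{ij}$ would then raise the rank.

Only latitudes in $I_1$ are flagged. Indeed, suppose that $Yz$ is supported on a latitude $i\notin I_1$. It agrees with $\Phi\Psi z$ outside $I_1$. So $\Phi\Psi z$ is supported on $I_1\cup\{i\}$, and it vanishes by \eqref{eq:spread}. Hence $Yz=0$. In the same way, only columns in $I_2$ are flagged.

Deleting the flagged latitudes and columns therefore leaves $\Phi^0\Psi^0$, where $\Phi^0$ and $\Psi^0$ are the corresponding submatrices. Both have rank $r(\Lambda_\rho)$ by \eqref{eq:spread} and its analogue. So $\col\Phi^0$ is known.

We now decode as in \cite{candestao}. Let $y$ be a column of $Y$ restricted to the unflagged latitudes, and minimize $\sum_i\op{y_i-u_i}$ over $u\in\col\Phi^0$. Moving from the corresponding column of $\Phi^0\Psi$ by $\Phi^0g\ne0$ raises the cost by at least
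\[
\sum_{i\notin I_1}\op{(\Phi g)_i}-\sum_{i\in I_1}\op{(\Phi g)_i}>0 .
\]
This recovers $\Phi^0\Psi$, and with it the row space of $\Psi$. By the same argument, $\ell_1$ regression of each row of $Y$ on this row space recovers $\Phi\Psi$. Part (a) and Theorem \ref{thm:exact} then give $\calL$.

For the last assertion, subtract $\calL$ and apply \eqref{eq:fold} for every residue $\rho$. At tube $(i,j)$ this gives $2k$ consecutive samples of a sum of at most $k$ exponentials. Prony's method recovers such a sum.
\end{proof}

\begin{proof}[Verification of the two apertures]
In the first example, the differences within a class are $qD$ with $1\le|q|<Q$. Let $g=\gcd(q,P)$, so $g\le m_i/2$. The map $a\mapsto qa/P \bmod 1$ is $g$-to-one, and its values are spaced by $g/P$. So an interval of length $m_i/(4P)$ receives at most $m_i/4+g\le3m_i/4$ points of $A_i$. Hence at least a quarter of the numbers $\omega^{qDa}$ make an angle of at least $\pi p/4$ with any given direction. Their mean has modulus at most $1-\frac14(1-\cos(\pi p/4))\le1-cp^2$.

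In the second example, $v_i(qD)=\sin^2(\pi qe_i/P)$, where $e_i$ is the separation and $q\not\equiv0\bmod P$. At least a third of any nontrivial finite subgroup of $\RR/\ZZ$ lies in $[1/4,3/4]$. So $v_i(qD)\ge1/2$ with probability at least $1/3$. Hoeffding's inequality and a union bound over $q$ finish the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}
\begin{proof}
Let $\zeta=e^{\pi\mathrm i/P}$ and $\gamma=\cos(\pi/P)$, so that $\omega^D=\zeta^2$. For a real matrix $H$, replace $X_0$ by $X_0-H$ and $X_{\pm D}$ by $X_{\pm D}+\zeta^{\mp1}H/(2\gamma)$. The data do not change, because $\zeta^{2a-1}+\zeta^{1-2a}=2\gamma$ for $a=0,1$.

If $\calT_0$ is optimal, then $H=0$ minimizes $\nuc{X_0-H}+2\nuc{X_D+\zeta^{-1}H/(2\gamma)}$. So there are subgradients $Z_0$ (real) and $Z_D$ of the nuclear norm at $X_0$ and $X_D$ with $\gamma Z_0=\re(\zeta Z_D)$. They satisfy $U_0^\top Z_0V_0=1$, $\op{Z_D}\le1$ and $U_D^*Z_D=V_D^*$. Hence
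\[
\op{\zeta Z_DV_0-U_0}^2\le2-2\gamma\le\pi^2/P^2 .
\]
Multiplying by $U_D^*$ gives $|\zeta V_D^*V_0-U_D^*U_0|\le\pi/P$. Given $U_0,V_0,V_D$, the variable $U_D^*U_0$ is a coordinate of a uniform unit vector in $\CC^M$. Its density is $\frac{M-1}{\pi}(1-|z|^2)^{M-2}\le M/\pi$ on the unit disc. So it falls in a given disc of radius $\pi/P$ with probability at most $\pi^2M/P^2$.

If $Q\le N\wedge(M+1)$, then \eqref{eq:count} holds. Conditions (C1) and (C2) depend only on the singular subspaces and hold generically, so they hold almost surely.
\end{proof}

\section{Technical Lemmas}
\begin{lemma}\label{lem:matroid}
Let vectors $f_{ik}$ be given for $i\le M$ and $k$ in a finite set, and let $G_k\in\CC^{M\times r_k}$. If
\[
r(J)\le\sum_i\dim\operatorname{span}\{f_{ik}:k\in J\}\quad\text{for all }J,
\]
then the map $(g_k)_k\mapsto\big(\sum_k(G_kg_k)_if_{ik}\big)_i$ is injective for almost all $(G_k)$. This remains true under the constraints $G_{-k}=\overline{G_k}$. If some $J$ violates the inequality, the map is never injective.
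\end{lemma}
\begin{proof}
The last statement follows by restricting to the $g_k$ with $k\in J$ and counting dimensions.

For the first, take as ground set the pairs $(k,e)$ with $e\le r_k$. Let matroid $i$ be represented by $(k,e)\mapsto f_{ik}$. The matroid partition theorem \cite{edmonds} says that the ground set splits into parts $N_1,\dots,N_M$, with $N_i$ independent in matroid $i$, if the size of every subset is at most the sum of its $M$ ranks. Our hypothesis implies this. Set $[G_k]_{ie}=1$ if $(k,e)\in N_i$ and $[G_k]_{ie}=0$ otherwise. Block $i$ of the image is then $\sum_{(k,e)\in N_i}g_{ke}f_{ik}$, so the map is injective.

Thus some maximal minor is a nonzero polynomial in the entries of the $G_k$. For each pair $k\ne-k$, substitute $G_{\pm k}=G'\pm\mathrm iG''$. This change of variables is invertible, so the polynomial stays nonzero. A nonzero polynomial is nonzero at almost every real point.
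\end{proof}

\begin{lemma}\label{lem:noise}
Let the noise be as in Theorem \ref{thm:noise} and put $\tau=\sigma/\sqrt p$. Let $O$ be a fixed orthogonal projection of $\CC^m$ of rank $k$. There is a number $0\le\nu\le k\tau^2$ such that, with probability at least $1-e^{-4d}$,
\[
\op{E^*OE-\nu I}\le C\tau^2(\sqrt{kd}+d),\qquad\text{and hence}\qquad\op{OE}\le C\tau\sqrt{k+d}.
\]
\end{lemma}
\begin{proof}
Let $\varepsilon$ be the real vector of observed noise entries, and let $z\in\CC^N$ be a unit vector. By \eqref{eq:fold}, $Ez=\Gamma_z\varepsilon$, where the rows of $\Gamma_z$ have disjoint supports and $\Gamma_z\Gamma_z^*=\diag(P/m_i)_{(i,a)}$. So $z^*E^*OEz=\varepsilon^\top A\varepsilon$ with $A=\re(\Gamma_z^*O\Gamma_z)$. We have $\op A\le1/p$ and $\fro A\le\sqrt k/p$. The mean is $\nu=\operatorname{Var}(\varepsilon_1)\tr(O\Gamma_z\Gamma_z^*)$, which does not depend on $z$.

The Hanson--Wright inequality \cite{rv} gives $|\varepsilon^\top A\varepsilon-\nu|\le C\sigma^2(\fro A\sqrt u+\op Au)$ with probability at least $1-2e^{-u}$. Take $u=10d$ and a union bound over a $1/4$-net of the unit sphere with at most $9^{2N}$ points.
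\end{proof}

The next lemma is an instance of the small-ball method \cite{km}.
\begin{lemma}\label{lem:small}
Let $\Gamma_1,\dots,\Gamma_M$ be independent complex matrices with $k\le cM$ columns, each with centered and jointly Gaussian real and imaginary parts. Each of the following conclusions holds with probability at least $1-e^{-cM}$.
\begin{itemize}
\item[\rm(a)] Suppose that each unit vector $g$ has $\EE\op{\Gamma_ig}^2\ge\theta>0$ for at least $M/8$ indices. Then each unit vector $g$ has $\op{\Gamma_ig}^2\ge\theta/2$ for at least $M/200$ indices.
\item[\rm(b)] Suppose that $\EE\op{\Gamma_ig}^2\le1$ for all $i$ and all unit $g$. Then $\sum_i\op{\Gamma_ig}^2\le CM$ for all unit $g$.
\end{itemize}
\end{lemma}
\begin{proof}
Each $q=\op{\Gamma_ig}^2$ is a nonnegative combination of independent $\chi_1^2$ variables. So $\EE q^2\le3(\EE q)^2$, and the sub-exponential norm of $q$ is at most $C\EE q$. Part (b) follows from Bernstein's inequality and a $1/2$-net with at most $5^{2k}$ points.

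For (a), let $n(g)$ count the indices with $\op{\Gamma_ig}^2\ge\theta/2$. By the Paley--Zygmund inequality, $q\ge\EE q/2$ with probability at least $1/12$. Hence $\EE n(g)\ge M/96$. The functions $\op{\Gamma_ig}^2-\theta/2$ are $M$ quadratic polynomials in $2k$ real variables, so they have at most $(CM/k)^{2k}$ sign patterns \cite[Theorem 6.2.1]{matousek}. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\EE\sup_g|n(g)-\EE n(g)|\le C\sqrt{Mk\log(CM/k)}\le M/400
\]
if $c$ is small enough. Changing one $\Gamma_i$ changes this supremum by at most $1$. By McDiarmid's inequality, the supremum is at most $M/200$ with probability at least $1-e^{-cM}$. Since $1/96-1/200>1/200$, part (a) follows.
\end{proof}

\end{document}
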